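# A Square-Root Error Bound for the Retail Planning Problem without Minimum Throughputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the retail planning problem of Georgiadis and Rajaram (2013), a retailer selects capacitated suppliers, pays setup costs, and stocks products against uncertain demand. Let $Z_P$ be the optimal cost and $Z_0$ the cost of buying nothing. The existing worst-case analysis of the Lagrangian bound $LB_{LR}$ certifies a ratio $LB_{LR}/Z_P$ of at most $LB_{LR}/Z_0$. We replace the linear multipliers by concave price schedules and obtain a bound $LB^*\ge LB_{LR}$. If suppliers have no minimum throughput, then $Z_P\le LB^*+26\sqrt{LB^*Z_0}$, whatever the capacities and the size of the problem. The square root is the right order for this bound. If demand also has finite support, a linear program of polynomial size has the same guarantee, with 26 multiplied by at most three times the square root of the number of products. Under the Almost-Exponential Time Hypothesis, no polynomial-time bound has such a guarantee with an absolute constant.

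*Key words:* retailing; facility location; Lagrangian relaxation; worst-case analysis; randomized rounding

## 1. Introduction

A chain that sells its own brands must decide who makes each product, where the output goes, and how much stock each market receives. Georgiadis and Rajaram (2013), henceforth GR, model these decisions as the retail planning problem (RPP). Since the RPP is strongly NP-hard, plans are judged against a lower bound, and one would like to know how far that bound can fall below the optimal cost $Z_P$.

GR solve a Lagrangian relaxation in closed form (their Proposition 1) and give a worst-case error bound for its best value $LB_{LR}$ (their Corollary 1). That error bound estimates $Z_P$ from above by $Z_0$, the cost of buying nothing, so the ratio it certifies is at most $LB_{LR}/Z_0$. We show that for linear multipliers nothing better follows from these two numbers.

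We therefore pay suppliers according to concave price schedules. The problem still decomposes by supplier, and the resulting bound $LB^*$ is at least $LB_{LR}$. Suppose that minimum throughputs are zero, as in all of GR's test instances. Our main result, Theorem 1, then gives

$$\frac{LB^*}{Z_P}\ \ge\ \frac1{27}\sqrt{\frac{LB^*}{Z_0}} .$$

It allows hard capacities, all three kinds of fixed cost, arbitrary rates of capacity use, and any nonnegative demands with finite means. It is tight up to the constant. A second inequality in the theorem certifies a ratio strictly above $LB^*/Z_0$ whenever $0<LB^*<Z_0$.

The bound $LB^*$ need not be efficiently computable. For zero minimum throughputs and finitely supported demand, Theorem 2 gives a linear program of polynomial size that also dominates $LB_{LR}$. It obeys the square-root law with a constant that depends only on the smaller of the numbers of products and zones. The constant is absolute if either production or shipping setups are absent. The guarantee becomes logarithmic if each supplier could produce all the newsvendor quantities. Under the Almost-Exponential Time Hypothesis, an absolute constant is impossible in polynomial time in general (Proposition 4).

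This work belongs to the literature on facility location with random demand, which goes back to Balachandran and Jain (1976). We know of no worst-case bound for the RPP later than that of GR. The closest result for a related model is Theorem 9 of Chen et al. (2025). For fixed charge transportation, which has one product and a separate charge on each lane, they meet every demand within a factor $1\pm\epsilon$ at $O(1/\epsilon)$ times the optimal cost. Our key step, Proposition 3, obtains the same $1/\epsilon$ trade-off when charges are shared by many supplier–market pairs and capacity use depends on the pair. It controls only the aggregate loss, so it does not contain their theorem.

Our analysis is also related to work on sparse process flexibility (Chou et al. 2010, Chen et al. 2015), where links are chosen individually and not in bundles. Several of our tools are standard. Nonlinear price functions come from general duality theory (Tind and Wolsey 1981), and the rounding in Lemma 4 follows the configuration approach of Fleischer et al. (2011). The proof of Proposition 3 uses a union bound over dual prices (cf. Devanur and Hayes 2009), chaining (Dudley 1967), an exponential potential (Raghavan 1988), and a recursion familiar from random energy models (Ruelle 1987).

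Section 2 states the model. Section 3 develops the lower bound. Section 4 analyzes a sampling heuristic and proves the error bound. Section 5 treats computation, and Section 6 concludes.

## 2. Model Formulation

We use the model of GR.

**Indices.** Suppliers $i\in I$, demand zones $j\in J$, and products $k\in K$.

**Parameters.**

- $f_i,d_{ik},e_{ij}\ge0$: fixed costs of a supplier, a production line, and a shipping lane.
- $c_{ijk}\ge0$ and $\alpha_{ijk}>0$: cost and capacity use per unit shipped.
- $U_i>0$ and $L_i\in[0,U_i]$: capacity and minimum throughput.
- $h_{jk},p_{jk}\ge0$: unit overstock and understock costs.
- $\xi_{jk}\ge0$: random demand, with finite mean.

**Decision variables.** Binary variables $z_i,w_{ik},v_{ij}$ open suppliers, lines, and lanes. Shipments are $x_{ijk}\ge0$, and stock levels are $y_{jk}\ge0$.

The expected inventory cost is

$$S_{jk}(y)=h_{jk}\mathbb E(y-\xi_{jk})^++p_{jk}\mathbb E(\xi_{jk}-y)^+,\tag{1}$$

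and the RPP is

$$Z_P=\min\ \sum_i f_iz_i+\sum_{i,k}d_{ik}w_{ik}+\sum_{i,j}e_{ij}v_{ij}+\sum_{i,j,k}c_{ijk}x_{ijk}+\sum_{j,k}S_{jk}(y_{jk})$$

subject to

$$\sum_i x_{ijk}=y_{jk},\tag{2}$$

$$L_iz_i\le\sum_{j,k}\alpha_{ijk}x_{ijk}\le U_iz_i,\qquad \sum_j\alpha_{ijk}x_{ijk}\le U_iw_{ik},\qquad \sum_k\alpha_{ijk}x_{ijk}\le U_iv_{ij}.\tag{3}$$

We write $L\equiv0$ if every $L_i$ is zero. Define

$$Z_0=\sum_{j,k}S_{jk}(0),\qquad B_{jk}=\inf_{y\ge0}S_{jk}(y),\qquad B=\sum_{j,k}B_{jk},\qquad P=Z_0-B.$$

Thus $B$ is the unavoidable cost of uncertainty, and $B\le Z_P\le Z_0$. Let $y^*_{jk}$ be the smallest minimizer of $S_{jk}$, or $\infty$ if there is none, and put

$$\kappa=\max\Big\{1,\ \max_i\sum_{j,k}\alpha_{ijk}y^*_{jk}/U_i\Big\}.$$

The case $\kappa=1$ is that of ample capacity.

We next cut demand into layers. The function $\bar S_{jk}(y)=\min_{0\le y'\le y}S_{jk}(y')$ is convex, nonincreasing, and Lipschitz, and it tends to $B_{jk}$. Fix $\epsilon>0$. Take the maximum of $B_{jk}$ and finitely many supporting lines of $\bar S_{jk}$, including one at zero. With enough lines, this gives a piecewise linear function satisfying

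$$\bar S_{jk}-\frac{\epsilon}{|J||K|}\le S^\epsilon_{jk}\le\bar S_{jk}.$$

If demand has finite support, we take $\epsilon=0$ and $S^\epsilon_{jk}=\bar S_{jk}$.

Each strictly decreasing piece of $S^\epsilon_{jk}$ is a *layer* $n\in N_{jk}$. It has length $D_n$, and the function falls by $P_n$ across it. Let $N$ be the set of all layers, so that $\sum_nP_n=P$. By convexity,

$$S^\epsilon_{jk}(y)=B_{jk}+\min\Big\{\sum_{n\in N_{jk}}P_n(1-s_n):\ 0\le s_n\le1,\ \sum_{n\in N_{jk}}D_ns_n\le y\Big\}.\tag{4}$$

For $n\in N_{jk}$, put $c_{in}=c_{ijk}D_n$ and $a_{in}=\alpha_{ijk}D_n/U_i$. The layers in $N_{jk}$ have total length at most $y^*_{jk}$, so $\sum_na_{in}\le\kappa$.

For supplier $i$, a vector $X\in[0,1]^N$ has *load* $\sum_na_{in}X_n$. Its *setup cost* $F_i(X)$ is $f_i$ plus the costs $d_{ik}$ and $e_{ij}$ of the products and zones that occur in its support, with $F_i(0)=0$. An *allocation* is a matrix $t\ge0$ with $\sum_it_{in}\le1$ for every $n$ and $\sum_na_{in}t_{in}\le1$ for every $i$. Its *operating cost* is

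$$R(t)=\sum_{i,n}c_{in}t_{in}+\sum_nP_n\Big(1-\sum_it_{in}\Big)\ge0.\tag{5}$$

**Lemma 1.** *If $L\equiv0$, every allocation $t$ yields a feasible solution of cost at most $B+\sum_iF_i(t_i)+R(t)+\epsilon$.*

**Proof.** Ship $x_{ijk}=\sum_{n\in N_{jk}}D_nt_{in}$ and open the setups this requires. Then scale down the shipments into each $(j,k)$ until the stock attains the minimum that defines $\bar S_{jk}$. The cost bound follows from (4) with $s_n=\sum_it_{in}$. □

## 3. Decomposition and Lower Bounds

A *price schedule* is a continuous concave function $\Lambda_{jk}:[0,\infty)\to\mathbb R$ with $\Lambda_{jk}(0)=0$. Given one schedule for each $(j,k)$, define

$$\begin{aligned}\mathcal L(\Lambda)={}&\sum_i\min\Big\{f_iz_i+\sum_kd_{ik}w_{ik}+\sum_je_{ij}v_{ij}+\sum_{j,k}\big[c_{ijk}x_{ijk}-\Lambda_{jk}(x_{ijk})\big]\Big\}\\&+\sum_{j,k}\inf_{y\ge0}\big\{S_{jk}(y)+\Lambda_{jk}(y)\big\},\end{aligned}\tag{6}$$

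where the $i$th minimum is over the variables of supplier $i$, subject to (3). Let $LB^*=\sup_\Lambda\mathcal L(\Lambda)$. Zero prices show that $LB^*\ge B$.

The bound $LB_{LR}$ is the supremum over the linear schedules $\Lambda_{jk}(x)=\lambda_{jk}x$. For these, Proposition 1 of GR states that the $i$th minimum equals

$$\min\Big\{0,\ \min_{j,k}(\hat c_{ijk}-\lambda_{jk})\frac{U_i}{\alpha_{ijk}}\Big\},\qquad\text{where }\ \hat c_{ijk}=c_{ijk}+\frac{\alpha_{ijk}}{U_i}(f_i+d_{ik}+e_{ij}).\tag{7}$$

Linear prices thus spread every fixed cost over the supplier's whole capacity, even when demand is far smaller.¹

**Proposition 1.** *For every instance, $LB_{LR}\le LB^*\le Z_P$.*

**Proof.** Linear schedules are concave, which gives the first inequality. Every schedule is subadditive, so (2) implies $\Lambda_{jk}(y_{jk})-\sum_i\Lambda_{jk}(x_{ijk})\le0$. Adding these terms to the objective and dropping (2) gives (6). □

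The next result shows that the error bound of GR cannot be repaired by a better estimate of $Z_P$. It also identifies the best guarantee that one can hope for with concave prices.

**Proposition 2.** *For every $r\in(0,1)$ there are instances with $|J|=|K|=1$, $L\equiv0$, and $B=0$ such that*

*(a) $LB_{LR}=rZ_0$ and $LB^*=Z_P=Z_0$;*

*(b) $LB^*=rZ_0$ and $Z_P=\sqrt r\,Z_0$.*

**Proof.** In both instances, demand equals 1, $\alpha=h=1$, and $c=d=e=0$.

(a) Take $p=1$ and one supplier with $f=1$ and $U=1/r$. Then $Z_P=Z_0=1$. For a linear price $\lambda$, the supplier term is at most $r(1-\lambda/r)$ and the inventory term is at most $\lambda$. Both are equalities at $\lambda=r$, so $LB_{LR}=r$. The schedule $\Lambda(x)=\min\{x,1\}$ gives $\mathcal L(\Lambda)=1$.

(b) Let $\delta=\sqrt r$ and $p=1/\delta$. Take two suppliers with $(f_1,U_1)=(0,1-\delta)$ and $(f_2,U_2)=(1,1)$. Then $Z_0=1/\delta$ and $Z_P=1$. By concavity, every schedule satisfies

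$$\mathcal L(\Lambda)\le-\Lambda(1-\delta)+\delta\big(1-\Lambda(1)\big)+\Lambda(1)\le\delta.$$

Equality holds for $\Lambda(x)=x$. □

To prove a matching guarantee, we need a primal counterpart of $LB^*$. A *randomized plan of width* $\beta\ge1$ consists of random vectors $X_i\in[0,1]^N$, each taking finitely many values, with two properties. The load of $X_i$ never exceeds $\beta$, and the means $t_{in}=\mathbb EX_{in}$ form an allocation. We write $F=\sum_i\mathbb EF_i(X_i)$ for the expected setup cost of the plan.

**Lemma 2.** *There is a randomized plan of width 1 with $B+F+R(t)\le LB^*$.*

**Proof.** Fix $i$. For given sets of products and zones, the vectors in $[0,1]^N$ of load at most 1 that use only those products and zones form a polytope. Let $\mathcal V_i$ be the finite set of vertices of all these polytopes. The minimum of $F_i$ plus a linear function, over all vectors of load at most 1, is attained in $\mathcal V_i$.

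Choose a distribution on each $\mathcal V_i$ to minimize $B+F+R(t)$ subject to $\sum_it_{in}\le1$. By linear programming duality, the optimal value is

$$B+\sum_n\lambda_n+\sum_i\min_{X\in\mathcal V_i}\Big\{F_i(X)+\sum_n(c_{in}-\lambda_n)X_n\Big\}\tag{8}$$

for a vector $\lambda$ that maximizes (8) subject to $\lambda_n\le P_n$. This vector is nonnegative, because raising a negative $\lambda_n$ to zero leaves the minima unchanged. Define the schedules

$$\Lambda_{jk}(x)=\max\Big\{\sum_{n\in N_{jk}}\lambda_ns_n:\ 0\le s_n\le1,\ \sum_{n\in N_{jk}}D_ns_n\le x\Big\}.$$

Take any solution of (3) for supplier $i$, and collect the maximizers that define $\Lambda_{jk}(x_{ijk})$ into a vector $X$. Its load is at most 1, and its setup and variable costs are at most those of the solution. Hence the $i$th minimum in (6) is at least the $i$th minimum in (8).

Finally, given $y$, let $s$ attain (4). Then

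$$S_{jk}(y)+\Lambda_{jk}(y)\ge B_{jk}+\sum_{n\in N_{jk}}\big[P_n(1-s_n)+\lambda_ns_n\big]\ge B_{jk}+\sum_{n\in N_{jk}}\lambda_n.$$

Thus $\mathcal L(\Lambda)$ is at least (8). □

## 4. Heuristics and Upper Bounds

### 4.1. Sampling Heuristic

A supplier cannot carry out several plans at once, because its capacity is fixed. It can, however, pay for the setups of several plans and then divide its capacity among them. Algorithm 1 formalizes this idea.

> **Algorithm 1. Sampling Heuristic**
>
> 1. Take a randomized plan and an integer $M\ge1$.
> 2. Draw copies $X_i^1,\dots,X_i^M$ of each $X_i$, all independently. Call $(i,n)$ *sampled* if $X^s_{in}>0$ for some $s$.
> 3. Minimize $R$ over the allocations supported on sampled pairs. Let $R_M$ be the minimum.
> 4. Convert the minimizer into a solution by Lemma 1.

The expected setup cost is at most $MF$. A variance estimate for the average of the samples bounds the loss in operating cost only by order $P/\sqrt M$. We show that the reoptimization in step 3 reduces the loss to order $P/M$. In preparation, we need a union bound that treats large and small suppliers on their own scales.

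**Lemma 3.** *Let $\zeta_1,\dots,\zeta_m$ be independent random elements with finitely many values, and let $\theta_1\ge\dots\ge\theta_m>0$. For each $i$, let $O_i$ be a finite set, on which a real function $\psi$ is defined. Suppose that $Y_i$ is a function of $o_1\in O_1,\dots,o_i\in O_i$ and of $\zeta_1,\dots,\zeta_i$, and that $\mathbb E_{\zeta_i}\exp(Y_i/\theta_i)\le1$ for all values of the other arguments. Then, with $C_i=\sum_{o\in O_i}\exp(-\psi(o))$,*

$$\mathbb E\max_{o_1,\dots,o_m}\sum_i\big[Y_i-\theta_i\psi(o_i)\big]\le\sum_i\theta_i\ln C_i.$$

**Proof.** Put $V_{m+1}=0$ and $V_i=\max_{o_i}\{Y_i-\theta_i\psi(o_i)-\theta_i\ln C_i+V_{i+1}\}$. We show by backward induction that, for all fixed $o_1,\dots,o_{i-1}$,

$$\mathbb E[\exp(V_i/\theta_i)\mid\zeta_1,\dots,\zeta_{i-1}]\le1.$$

For each fixed $o_i$ we have $\mathbb E[\exp(V_{i+1}/\theta_i)\mid\zeta_1,\dots,\zeta_i]\le1$. This is trivial for $i=m$. For $i<m$ it follows from the induction hypothesis and Jensen's inequality, since $\theta_{i+1}/\theta_i\le1$. Taking conditional expectations in

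$$\exp(V_i/\theta_i)\le\sum_{o_i}\frac{\exp(-\psi(o_i))}{C_i}\exp(Y_i/\theta_i)\exp(V_{i+1}/\theta_i)$$

completes the induction. Jensen's inequality now gives $\mathbb EV_1\le0$. □

**Proposition 3.** *For every randomized plan of width $\beta$ with mean $t$,*

$$\mathbb ER_M\le R(t)+\frac{160\,\beta P}{M}.$$

**Proof.** Let $\eta=\beta/M$. Since $R_M\le R(0)=P$, we may assume that $\eta<1/160$. Put $W_i=\sum_nP_nt_{in}$ and $T_i=8W_i$. Then $\sum_iW_i\le P$. Suppliers with $W_i=0$ have no sampled pairs, and we delete them.

*Step 1: Creating spare capacity.* For each supplier, order the layers with $t_{in}>0$ by increasing $P_n/a_{in}$. Reduce the $t_{in}$ to zero in this order, the last one possibly only in part, until $\sum_nP_nt_{in}$ has fallen by $\eta W_i$. Scale the coordinates of $X_i$ accordingly.

Let $\rho_i$ be the ratio $P_n/a_{in}$ of the last layer reduced. The mean load has fallen by at least $\eta W_i/\rho_i$. If $\rho_i>T_i$, the remaining mean load is at most $W_i/\rho_i<1/8\le1-\eta W_i/T_i$, and we reset $\rho_i=T_i$. In either case the modified plan satisfies

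$$0<\rho_i\le T_i,\qquad\sum_na_{in}t_{in}\le1-\frac{\eta W_i}{\rho_i},\qquad a_{in}\rho_i\le P_n\ \text{ if }t_{in}>0.\tag{9}$$

The modification raises $R(t)$ by at most $\eta P$, and it cannot lower $R_M$. It therefore suffices to prove $\mathbb ER_M\le R(t)+159\eta P$ for the modified plan. We keep the original values of $W_i$ and $T_i$, so that $\sum_nP_nt_{in}\le W_i$.

*Step 2: Pricing capacity.* For $\pi\in\mathbb R_+^I$, let

$$\lambda_n=\min\Big\{P_n,\ \min_{i:\,(i,n)\text{ sampled}}(c_{in}+a_{in}\pi_i)\Big\}.$$

Linear programming duality gives $R_M=\max_\pi\{\sum_n\lambda_n-\sum_i\pi_i\}$. Since $\lambda_n\le P_n$, (5) yields

$$R_M-R(t)\le\sup_\pi\sum_i\Big[\sum_nt_{in}(\lambda_n-c_{in})-\pi_i\Big].$$

Define

$$A=\{i:\pi_i\le T_i\},\qquad b_{in}=a_{in}T_i,\qquad m_{in}=\min\{P_n,b_{in}\},\qquad g_{in}=\lambda_n-c_{in}-a_{in}\pi_i.$$

For $i\notin A$, the bracket is at most $W_i-\pi_i\le-\frac78\pi_i$. For $i\in A$, it is at most $\sum_nt_{in}g_{in}-\eta W_i\pi_i/\rho_i$, by (9). Moreover, $g_{in}\le P_n$, so

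$$g_{in}\le(\lambda_n-c_{in}-b_{in})^++\min\{g_{in}^+,m_{in}\}.$$

Hence $R_M-R(t)\le\Delta_1+\Delta_2$, where

$$\Delta_1=\sup_\pi\Big\{\sum_{i,n}t_{in}(\lambda_n-c_{in}-b_{in})^+-\frac78\sum_{i\notin A}\pi_i\Big\},$$

$$\Delta_2=\sup_\pi\sum_{i\in A}\Big[\sum_nt_{in}\min\{g^+_{in},m_{in}\}-\frac{\eta W_i\pi_i}{\rho_i}\Big].$$

*Step 3: Bounding $\Delta_1$.* Let $\hat t_{in}=\frac1M\sum_sX^s_{in}$. Let $\sigma_n(\tau)$ and $\hat\sigma_n(\tau)$ be the sums of $t_{in}$ and of $\hat t_{in}$ over the suppliers with $c_{in}+b_{in}<\tau$. Then $\hat\sigma$ has mean $\sigma$ and variance at most $\sigma/M$. For $\sigma>0$ we have $(\sigma-2\hat\sigma)^+\le(\sigma-\hat\sigma)^2/\sigma$. Therefore

$$\Delta_0=\sum_n\int_0^{P_n}\big(\sigma_n(\tau)-2\hat\sigma_n(\tau)\big)^+d\tau$$

has mean at most $P/M\le\eta P$, and it does not depend on $\pi$. Integrating $\sigma_n$ over $[0,\lambda_n]$ gives

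$$\sum_{i,n}t_{in}(\lambda_n-c_{in}-b_{in})^+\le\Delta_0+2\sum_{i,n}\hat t_{in}(\lambda_n-c_{in}-b_{in})^+.$$

If $\hat t_{in}>0$, then $\lambda_n-c_{in}\le\min\{P_n,a_{in}\pi_i\}$. A term of the last sum can thus be positive only if $i\notin A$ and $b_{in}<P_n$. Put

$$\hat W_i=\sum_nP_n\hat t_{in},\qquad\hat\ell_i=\sum_{n:\,b_{in}<P_n}a_{in}\hat t_{in}.$$

A supplier $i\notin A$ contributes at most $2\min\{\hat W_i,\pi_i\hat\ell_i\}$ to the right-hand side. It follows that

$$\Delta_1\le\Delta_0+2\sum_i\hat W_i\,\mathbf 1\{\hat\ell_i>7/16\}.$$

We have $\mathbb E\hat\ell_i\le W_i/T_i=1/8$. The first sample contributes at most $\eta<1/16$ to $\hat\ell_i$. The contribution of the other samples has mean at most $1/8$ and variance at most $\eta/8$. By Chebyshev's inequality, it exceeds $3/8$ with probability at most $2\eta$. By symmetry and independence of the samples,

$$\mathbb E\big[\hat W_i\,\mathbf 1\{\hat\ell_i>7/16\}\big]=\mathbb E\Big[\sum_nP_nX^1_{in}\,\mathbf 1\{\hat\ell_i>7/16\}\Big]\le2\eta W_i.$$

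Thus $\mathbb E\Delta_1\le5\eta P$.

*Step 4: Reducing $\Delta_2$ to finitely many prices.* For $m>0$ we have $\min\{g^+,m\}\le\sum_{l\ge1}2^{-l}m\,\mathbf 1\{g>2^{-l}m\}$. Since the weights $2^{-l}$ sum to 1, this gives $\Delta_2\le\sum_{l\ge1}2^{-l}H_l$, where

$$H_l=\sup_\pi\sum_{i\in A}\Big[\sum_nt_{in}m_{in}\mathbf 1\{g_{in}>2^{-l}m_{in}\}-\frac{\eta W_i\pi_i}{\rho_i}\Big].$$

Fix $l$ and write $\delta=2^{-l}$. Call $(i,n)$ *violated* if $i\in A$, $t_{in}>0$, and $g_{in}>\delta m_{in}$.

Encode $\pi_i$ by $o_i=\lfloor2\pi_i/(\delta\rho_i)\rfloor+1$ if $i\in A$, and by $o_i=0$ otherwise. The code $o_i$ ranges over a finite set that does not depend on the samples. Put $c^+_{in}(o)=c_{in}+a_{in}o\delta\rho_i/2$ for $o\ge1$, and $c^+_{in}(0)=\infty$. By (9), $a_{in}\rho_i\le m_{in}$ whenever $t_{in}>0$. For $i\in A$ and $t_{in}>0$ we therefore have

$$c_{in}+a_{in}\pi_i<c^+_{in}(o_i)\le c_{in}+a_{in}\pi_i+\delta m_{in}/2.\tag{10}$$

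For each layer $n$ and each integer $\nu\ge0$, let

$$P_{n\nu}=2^{-\nu}P_n,\qquad G_{n\nu}=\{i:\ t_{in}>0,\ P_{n\nu}/2<m_{in}\le P_{n\nu}\}.$$

Only the finitely many nonempty groups $G_{n\nu}$ are used below. Let $\Gamma_{n\nu}$ consist of the $2^{\nu+l+2}$ multiples of $\delta P_{n\nu}/4$ in $(0,P_n]$. Define

$$Q_{n\nu}(o)=1+\sum_{\tau\in\Gamma_{n\nu}}\ \prod_{i\in G_{n\nu}:\,c^+_{in}(o_i)\le\tau}\ \prod_{s=1}^M\exp(t_{in}/3)\,(1-X^s_{in}),$$

$$\Psi(o)=\sum_{n,\nu}P_{n\nu}\ln Q_{n\nu}(o).$$

Suppose that $(i,n)$ is violated for some $i\in G_{n\nu}$. Then $\lambda_n>\delta P_{n\nu}/2$, so there is a largest $\tau\in\Gamma_{n\nu}$ with $\tau\le\lambda_n$. By (10), every violated member of the group satisfies

$$c^+_{in}(o_i)<\lambda_n-\delta m_{in}/2<\lambda_n-\delta P_{n\nu}/4<\tau.$$

Also by (10), every member with $c^+_{in}(o_i)\le\tau$ satisfies $c_{in}+a_{in}\pi_i<\lambda_n$, so that $(i,n)$ is not sampled. In the term of $Q_{n\nu}$ indexed by $\tau$, all factors $1-X^s_{in}$ therefore equal 1. Hence

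$$\ln Q_{n\nu}(o)\ge\frac M3\sum_{i\in G_{n\nu}:\,(i,n)\text{ violated}}t_{in}.$$

This inequality also holds if no member is violated, since $Q_{n\nu}\ge1$.

Put $\theta_i=\beta T_i$, $\psi(0)=0$, and $\psi(o)=(o-1)\delta/48$ for $o\ge1$. Then $3\theta_i/M=24\eta W_i$, so $\eta W_i\pi_i/\rho_i\ge(3/M)\theta_i\psi(o_i)$ for $i\in A$. Since $m_{in}\le P_{n\nu}$ on $G_{n\nu}$, we obtain

$$H_l\le\frac3M\max_o\Big\{\Psi(o)-\sum_i\theta_i\psi(o_i)\Big\}.\tag{11}$$

*Step 5: Bounding the potential.* Fix $o$, and build $\Psi(o)$ by inserting its factors one sample at a time. Take the suppliers in order of decreasing $\theta_i$. Before any insertion all products are empty, and the value is

$$\Psi_0\le P\sum_{\nu\ge0}2^{-\nu}(\nu+l+3)\ln2=(2l+8)P\ln2.$$

Consider the insertion of $X_i^s$, and condition on all earlier samples. For each $n$ with $t_{in}>0$, supplier $i$ lies in exactly one group $G_{n\nu(n)}$. Some terms of $Q_{n\nu(n)}$ are multiplied by $\phi_n=\exp(t_{in}/3)(1-X^s_{in})$. Their share $q_n\in[0,1]$ of the current value of $Q_{n\nu(n)}$ does not depend on $X_i^s$. The logarithm changes by

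$$\ln\big(1+q_n(\phi_n-1)\big)\le q_n(\phi_n-1)\le q_n(0.4\,t_{in}-X^s_{in}),$$

because $1\le\exp(x/3)\le1+0.4x$ on $[0,1]$. Thus $\Psi$ changes by at most $0.4\,\mathbb E\Xi-\Xi$, where

$$\Xi=\sum_{n:\,t_{in}>0}P_{n\nu(n)}q_nX^s_{in}.$$

Since $P_{n\nu(n)}<2m_{in}\le2a_{in}T_i$ and the load is at most $\beta$, we have $0\le\Xi\le2\theta_i$. On $[0,2]$ we have $\exp(-x)\le1-0.4x$. Therefore

$$\mathbb E\exp\Big(\frac{0.4\,\mathbb E\Xi-\Xi}{\theta_i}\Big)\le\exp\Big(\frac{0.4\,\mathbb E\Xi}{\theta_i}\Big)\Big(1-\frac{0.4\,\mathbb E\Xi}{\theta_i}\Big)\le1.$$

Let $Y_i$ be the total change in $\Psi$ caused by the $M$ samples of supplier $i$. It depends only on the codes and samples of $i$ and of the earlier suppliers. Iterating the last inequality over $s$ shows that Lemma 3 applies with $\zeta_i=(X_i^1,\dots,X_i^M)$. Here

$$C_i\le1+\frac1{1-\exp(-\delta/48)}\le2+\frac{48}\delta\le49\cdot2^l.$$

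By (11) and Lemma 3,

$$\mathbb EH_l\le\eta P\big[3(2l+8)\ln2+24(\ln49+l\ln2)\big].$$

Since $\sum_{l\ge1}l2^{-l}=2$, it follows that

$$\mathbb E\Delta_2\le(84\ln2+24\ln49)\,\eta P\le152\,\eta P.$$

Together with Step 3, this gives $\mathbb ER_M\le R(t)+157\eta P$, as required. □

**Corollary 1.** *If $L\equiv0$, every randomized plan of width $\beta$ satisfies*

$$Z_P\le B+R(t)+26\sqrt{\beta FP}+\epsilon.$$

**Proof.** Since $Z_P\le B+P$, we may assume that $26\sqrt{\beta FP}<P$. Then $F\le\sqrt{\beta FP}/26$. By Lemma 1 and Proposition 3, the expected cost of Algorithm 1 is at most

$$B+R(t)+MF+160\beta P/M+\epsilon.$$

If $F=0$, let $M\to\infty$. Otherwise take $M=\lceil\sqrt{160\beta P/F}\,\rceil$. The two terms that contain $M$ then sum to at most $2\sqrt{160\beta FP}+F\le26\sqrt{\beta FP}$. □

### 4.2. Rounding without Reoptimization

When the lower bound is a sizable fraction of $Z_0$, or capacity is ample, a standard rounding gives a better estimate.

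**Lemma 4.** *If $L\equiv0$, every randomized plan of width 1 satisfies*

$$Z_P\le B+\exp(-u)P+u\big(F+R(t)\big)+\epsilon$$

*for all $u\in[0,1]$. If $\kappa=1$, this holds for all $u\ge0$.*

**Proof.** Let each supplier independently draw one sample with probability $u$, and none otherwise. If $\kappa=1$, let it instead draw a Poisson number of samples with mean $u$. Fill each layer from the drawn amounts in order of increasing $c_{in}$, using only those with $c_{in}<P_n$ and stopping when the layer is full. The result is an allocation $t'$ with expected setup cost at most $uF$, and

$$P-R(t')=\sum_n\int_0^{P_n}\min\Big\{1,\sum_{\text{draws with }c_{in}<\tau}X_{in}\Big\}\,d\tau.$$

The integrand is at least $1-\prod(1-X_{in})$, with the product over the same draws. Let $\sigma=\sum_{i:\,c_{in}<\tau}t_{in}\le1$. The mean of the integrand is then at least $1-\exp(-u\sigma)\ge(1-\exp(-u))\sigma$. Hence

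$$P-\mathbb ER(t')\ge(1-\exp(-u))(P-R(t)).$$

Now use $1-\exp(-u)\le u$ and Lemma 1. □

### 4.3. Worst-Case Error Bound

**Theorem 1.** *Suppose that $L\equiv0$. Then*

$$Z_P\le LB^*+26\sqrt{(LB^*-B)(Z_0-B)}.\tag{12}$$

*In particular, if $Z_P>0$,*

$$\frac{LB^*}{Z_P}\ge\frac1{27}\sqrt{\frac{LB^*}{Z_0}}\ge\frac1{27}\sqrt{\frac{LB_{LR}}{Z_0}}.$$

*For every $r\in(0,1)$, some instance has $LB^*/Z_0=r$ and $LB^*/Z_P=\sqrt r$. Moreover,*

$$Z_P-B\le\exp(-u)(Z_0-B)+u(LB^*-B)\tag{13}$$

*for all $u\in[0,1]$, and for all $u\ge0$ if $\kappa=1$.*

**Proof.** The plan of Lemma 2 has $B+R(t)\le LB^*$ and $F\le F+R(t)\le LB^*-B$. Apply Corollary 1 and Lemma 4 to it, and let $\epsilon\to0$. This gives (12) and (13). Since $LB^*\le Z_0$, (12) implies $Z_P\le27\sqrt{LB^*Z_0}$. The tight instances are those of Proposition 2(b). □

If $LB^*<Z_0$, the right-hand side of (13) is below $Z_0-B$ for small $u>0$. Thus (13) strictly improves the estimate $Z_P\le Z_0$ used by GR. With tight capacities, however, (13) never goes below $\exp(-1)(Z_0-B)$. Inequality (12) removes this floor. With our unoptimized constant, it is the stronger of the two once $(LB^*-B)/(Z_0-B)$ is below about $2\times10^{-4}$.

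Some restriction on minimum throughputs is necessary. Take one product, three zones with unit demand, and three suppliers with $L_i=U_i=2$. Let $\alpha=h=p=1$, and let all other costs be zero. Total output is even, so $Z_P\ge1$. In (6), bound each supplier's term by the average of two choices: staying closed, and shipping one unit to each of two zones. Use a different pair of zones for each supplier, and take $y=1$ in every zone. The prices cancel, so $LB^*=0$.

Minimum throughputs that are cheap to meet do little harm. An open supplier can reach $L_i$ by shipping a surplus, at an extra cost of at most

$$\omega_i=\min_{j,k}\{d_{ik}+e_{ij}+(c_{ijk}+h_{jk})L_i/\alpha_{ijk}\}.$$

Suppose that $\omega_i\le\omega f_i$ for some $\omega\ge0$ and all $i$ with $L_i>0$. Then Lemma 1 and Corollary 1 hold with setup costs multiplied by $1+\omega$. Lemma 2 did not use $L\equiv0$, so (12) holds with $26\sqrt{1+\omega}$ in place of 26.

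## 5. Computational Complexity

Suppose now that each demand has finite support, given explicitly, so that $\epsilon=0$. Write $\ell_{ijk}=\sum_{n\in N_{jk}}a_{in}t_{in}$, and consider the linear program

$$LB_{LP}=\min\ B+\sum_if_iz_i+\sum_{i,k}d_{ik}w_{ik}+\sum_{i,j}e_{ij}v_{ij}+R(t)$$

subject to

$$\sum_it_{in}\le1,\qquad0\le t_{in}\le u_{ijk}\quad(n\in N_{jk}),$$

$$\ell_{ijk}\le u_{ijk},\qquad u_{ijk}\le w_{ik}\le z_i,\qquad u_{ijk}\le v_{ij}\le z_i,\qquad z_i\le1,$$

$$\sum_j\ell_{ijk}\le w_{ik},\qquad\sum_k\ell_{ijk}\le v_{ij},\qquad\sum_{j,k}\ell_{ijk}\le z_i.$$

This program has polynomial size, so for rational data it can be solved in polynomial time.

**Theorem 2.** *Suppose that $L\equiv0$ and that demand has finite support. Let $\gamma=\min\{\kappa,9|J|,9|K|\}$. Then*

$$LB_{LR}\le LB_{LP}\le Z_P\le LB_{LP}+26\sqrt{\gamma\,(LB_{LP}-B)(Z_0-B)}.$$

*If all $d_{ik}$ vanish, or all $e_{ij}$ vanish, this also holds with $\gamma=9$. If $\kappa=1$ and $LB_{LP}>B$, then*

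$$Z_P-B\le(LB_{LP}-B)\Big(1+\ln\frac{Z_0-B}{LB_{LP}-B}\Big).$$

**Proof.** Given a feasible point of the program, put $x_{ijk}=\sum_{n\in N_{jk}}D_nt_{in}$ and $y_{jk}=\sum_ix_{ijk}\le y^*_{jk}$. By (4) and the last row of constraints, its value is at least $\sum\hat c_{ijk}x_{ijk}+\sum S_{jk}(y_{jk})$, and $\sum_{j,k}\alpha_{ijk}x_{ijk}\le U_i$. By (7), this value is at least $\mathcal L(\Lambda)$ for every linear $\Lambda$. Hence $LB_{LR}\le LB_{LP}$.

Next take a solution of the RPP. We may assume that closed suppliers have no open lines or lanes. Let $s$ attain (4) at $y_{jk}$. Put $t_{in}=s_nx_{ijk}/y_{jk}$, with $t_{in}=0$ if $y_{jk}=0$, and put $u_{ijk}=\min\{w_{ik},v_{ij}\}$. This is a feasible point of no greater cost, so $LB_{LP}\le Z_P$.

For the upper bounds, take an optimal point, and let $F_{LP}\le LB_{LP}-B$ be the sum of its three fixed-cost terms. We turn it into a randomized plan in two ways. Fix a supplier with $z_i>0$, drop the index $i$, and ignore pairs $(j,k)$ with $u_{jk}=0$. To *select* $(j,k)$ means to set $X_n=t_n/u_{jk}$ for $n\in N_{jk}$. This adds a load of $\ell_{jk}/u_{jk}\le1$. Any rule that selects each pair with probability $u_{jk}$ has mean $t$.

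*First rule.* Draw $\zeta$ uniformly from $[0,1)$, and select the pairs with $u_{jk}>\zeta$. The resulting plan has width $\kappa$ and $F\le F_{LP}$. Corollary 1 gives the claim with $\gamma=\kappa$. If $\kappa=1$, Lemma 4 with $u=\ln(P/(LB_{LP}-B))$ gives the logarithmic bound.

*Second rule.* We use systematic sampling (Madow 1949), with items sorted as in Shmoys and Tardos (1993). Suppose that each item has a probability and a size in $[0,1]$. Starting from zero, lay out consecutive intervals whose lengths are the probabilities, in order of decreasing size. Pick the items whose intervals contain one of the points $\zeta,\zeta+1,\dots$.

Each item is picked with its given probability. For $m\ge1$, the item at $\zeta+m$ is no larger than the average size over $[m-1,m)$. The items picked at points other than $\zeta$ therefore have total size at most $\sum(\text{probability}\times\text{size})$.

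For each product $k$ with $w_k>0$, apply this procedure to its pairs, with probabilities $u_{jk}/w_k$ and sizes $\ell_{jk}/u_{jk}$. Call a pair *heavy* if its interval starts before 1. The heavy pairs of $k$ satisfy $\sum u_{jk}\le2w_k$. The picked pairs that are not heavy form the *bundle* of $k$. Its load is at most $\bar\ell_k=\sum_j\ell_{jk}/w_k\le1$.

With probability $1-z$, select nothing. Otherwise apply the procedure again, independently, to the following items, and select what it picks:

- each heavy pair, with probability $u_{jk}/z$ and size $\ell_{jk}/u_{jk}$;
- each bundle, with probability $w_k/z$ and size $\bar\ell_k$.

Every pair is selected with probability $u_{jk}$, and the load is at most $1+2\sum_{j,k}\ell_{jk}/z\le3$. The supplier is used with probability at most $z$, product $k$ with probability at most $3w_k$, and zone $j$ with probability at most $\sum_ku_{jk}\le|K|v_j$.

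Thus $\beta=3$ and $\beta F\le9|K|F_{LP}$. If all $e_{ij}$ vanish, then $\beta F\le9F_{LP}$. Exchanging products and zones gives the remaining cases, and Corollary 1 completes the proof. □

We finally show that $\gamma$ cannot be replaced by an absolute constant, for this or any other efficiently computable bound. The Almost-Exponential Time Hypothesis (Almost-ETH) states that for no $\delta>0$ can 3SAT on $m$ variables be decided in time $O(2^{m^{1-\delta}})$.

Under this hypothesis, Manurangsi (2026, Theorem 1) proves the following for every fixed $\delta\in(0,1)$. Given a graph on $m$ vertices and an integer $q$, no polynomial-time algorithm distinguishes the case in which there is a $q$-clique from the case in which every set of $q$ vertices has edge density at most $2^{-(\log m)^{1-\delta}}$. We need only the consequence in which the density threshold is an arbitrarily small constant.

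**Proposition 4.** *Assume Almost-ETH, and fix $r\in(0,1)$. No polynomial-time algorithm distinguishes $Z_P\le rZ_0$ from $Z_P=Z_0$, even if $L\equiv0$, $\alpha\equiv1$, and all demands equal 1. Hence every polynomial-time lower bound $LB$ has such instances with $LB\le rZ_0$ and $Z_P=Z_0>0$.*

**Proof.** Let $u=\ln(2/r)$, fix an integer $\chi\ge8u/r$, and use the density threshold $\chi^{-2}$. We may assume that $q(q-1)\ge u$, since bounded $q$ can be handled by enumeration.

Identify the vertices with $\mathbb Z_m$, and take $J=K=\mathbb Z_m$ and $I=\mathbb Z_m^2$. Set $f=0$, $d=e=1$, $U=q(q-1)$, and $h=p=\chi/q$. For supplier $(a,b)$, call the pair $(j,k)$ *free* if $\{j-a,k-b\}$ is an edge. The unit cost is 0 on free pairs and $p$ on all others. Then $Z_0=pm^2$.

Suppose that $C$ is a $q$-clique. Choose each supplier $(a,b)$ independently with probability $u/(q(q-1))$, and open for it the zones $C+a$ and the products $C+b$. A chosen supplier pays $2q$ and can serve $q(q-1)$ free pairs. Each pair can be served in this way by exactly $q(q-1)$ suppliers. Assign every covered pair to one chosen supplier. The expected cost is at most

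$$\frac{2um^2}{q-1}+pm^2\exp(-u)\le\Big(\frac{4u}\chi+\frac r2\Big)Z_0\le rZ_0.$$

Suppose instead that every set of $q$ vertices has density at most $\chi^{-2}$. Only shipments on free pairs can reduce the cost below $Z_0$, and at most one unit per pair is useful. Consider a supplier that pays for $s$ setups. Its open free pairs correspond to ordered pairs of adjacent vertices within a set of at most $s$ vertices.

If $s\le q$, its useful volume is at most $\min\{s^2,q^2/\chi^2\}$. If $s>q$, averaging over sets of $q$ vertices and using the capacity bounds this volume by $\min\{s^2/\chi^2,q^2\}$. Both minima are at most $sq/\chi=s/p$. No supplier saves more than it pays, so $Z_P=Z_0$.

For the last claim, a lower bound without such instances would distinguish the two cases through the test $LB\le rZ_0$. □

## 6. Conclusions

Concave prices keep the decomposition of GR and improve the order of its worst-case guarantee. Without minimum throughputs, the worst value of $LB^*/Z_P$ among instances with $LB^*/Z_0=r$ lies between $\sqrt r/27$ and $\sqrt r$. For finitely supported demand, a linear program attains this order when the number of products or zones is bounded, or when one kind of setup is absent.

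The proof also has an operational reading. A retailer that pays for $M$ sampled configurations per supplier, and then reallocates volume among them, loses only $O(P/M)$ in expected operating cost relative to the relaxation.

Three questions remain open. First, the best constant in (12) lies between 1 and 26, and we have not tested the bounds numerically. Second, we do not know the best dependence on $\min\{|J|,|K|\}$ that is achievable in polynomial time. Third, Proposition 2(b) concerns our relaxation only, so cuts that link several suppliers might improve on the square root.

## Note

¹ In the continuous relaxation of the RPP with $L\equiv0$, the cheapest choice of $z,w,v$ makes the upper bounds in (3) tight. Supplier $i$ then pays $\sum_{j,k}\hat c_{ijk}x_{ijk}$, and its priced subproblem again has the value (7). By convex duality, $LB_{LR}$ equals the value of that relaxation. This contradicts Lemma 1 of GR, whose proof shows only that the relaxed problem as a whole can have a fractional optimum. Our results do not depend on this observation.
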